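# The Price of Dose-Dependent Matching in Observational Studies with Continuous Treatments: Rule-Corrected Estimation and Sharp Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching with a continuous treatment often consults the doses, through a caliper or a reward for dose separation. The matched pairs, and with them the sample average treatment effect (SATE), then change when doses are reassigned. We determine how accurately this SATE can be estimated after an arbitrary matching rule that is known to the analyst and does not use outcomes. We assume independent doses, a known generalized propensity score bounded above and away from zero, and fixed bounded potential outcomes. Errors are multiplied by the observed dose separation per individual. If the covariates allow each of $N$ individuals on the order of $k$ partners, the minimax error under the least favorable rule has exact order
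$$\min\Big\{1,\sqrt{k\log(2k)/N}\Big\}.$$
Every rule therefore permits root-$N$ estimation when $k$ is bounded, and every rule permits consistent estimation if and only if $k=o(N/\log N)$. The lower bound holds even for completely randomized doses. The upper bound needs no stability of the rule and no independence across the matched pairs, and it is attained by a linear estimator computable from polynomially many reruns of the rule. Without a limit on partners, we find the rate for finitely many dose levels and, up to a logarithm, the rate for Hölder dose-response curves.

## 1 Introduction

A guiding principle of matched observational studies is that the design may use covariates and treatments, provided that it does not use outcomes (Rubin, 2008). With continuous treatments this freedom is used heavily. Non-bipartite matching rewards large dose differences (Lu et al., 2001; Baiocchi et al., 2010), and Frazier, Heng, and Zhou (2024) add a caliper that discourages pairs whose dose assignment is far from a fair coin flip. The analysis then proceeds as if the pairs had been fixed before the doses were assigned.

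However, exchanging the doses within one pair can change which pairs the algorithm forms. This is known as *Z-dependence* (Pashley et al., 2021; Pimentel and Huang, 2024). For binary treatments, Pimentel and Yu (2024) account for it in tests of sharp null hypotheses after optimal matching on a one-dimensional score. Li (2024) accommodates flexible algorithms in permutation tests by treating potential outcomes as random. Guo and Rothenhäusler (2023) and Jin (2026) analyze particular optimal matchings under random sampling and smoothness. For the SATE with fixed potential outcomes, Zhu et al. (2023) and Frazier et al. (2024) assume independent assignments across matched sets; see also the review in Heng et al. (2026). To our knowledge, it has been unknown how much accuracy can be lost by letting the design see the doses.

### 1.1 Motivation: Bias Created by a Dose Assignment Discrepancy Caliper

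Consider many sites of four individuals, with matching carried out within sites. At each site, individuals 1, 2, and 3 have uniform doses on $[0,1]$. Individual 4 has dose density $0.1$ on the lower half of $[0,1]$ and $1.9$ on the upper half. Suppose that covariate distance ranks the pairings in the order $\{12,34\}$, $\{13,24\}$, $\{14,23\}$.

Apply the caliper of Frazier et al. (2024) with the true densities, threshold $0.1$, and a large penalty. A pair is penalized exactly when it contains individual 4 and its doses lie in opposite halves. Individual 4 is therefore paired with the first of 3, 2, 1 whose dose lies in the same half as its own, and with 3 if there is none.

Let individual 1 have outcome $1$ at every dose and the others outcome $0$, so that the SATE is zero. A site contributes $2\,\mathrm{sign}(Z_1-Z_{\text{partner of }1})$ to the numerator of the oracle bias-corrected Neyman estimator. This sign is symmetric except when the doses of 1, 2, and 4 lie in one half and the dose of 3 lies in the other. That event has probability $1/8$, and on it the sign is positive with probability $0.95$. The mean contribution is $2(1/8)(0.9)=0.225$, while the contribution to the denominator is at most $4$.

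The estimator thus converges to a number above $0.05$, although every pair that contributes to it has nominal assignment probability exactly $1/2$. The unbiasedness that holds for fixed pairs does not survive the caliper.

### 1.2 Our Contributions

Our main result, Theorem 2, is the minimax rate stated in the abstract, under the assumptions listed there. Its upper bound comes from a *rule-corrected Neyman estimator*, whose weights depend on the pairs that would have been formed under other dose assignments (Theorem 1). Its lower bound holds on every approximately regular graph of allowed pairs. Theorem 3 treats designs with no limit on partners. In particular, for a binary treatment with known propensity scores, overlap, and bounded outcomes, every known outcome-blind pair matching rule permits root-$N$ estimation. We also show that neither knowledge of the rule nor outcome-blindness can be dropped, and we treat parametric estimation of the generalized propensity score.

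The closest mathematical work is that of Chen, Valiant, and Valiant (2020) and Brown-Cohen (2021). They allow a random target to depend on a random sample, and they use minimax duality to compute nearly optimal linear estimators. We bound the optimal error uniformly over target rules when assignments are independent. To do so we combine duality with the sampling argument behind margin bounds for voting classifiers (Schapire et al., 1998; Langford et al., 2001). We split dependent terms into independent classes as in Janson (2004).

## 2 Review of Matched Observational Studies with Continuous Treatments

### 2.1 Review of Non-Bipartite Matching and the SATE

Individual $i\in\{1,\dots,N\}$ has fixed covariates $\mathbf x_i$ and a fixed measurable potential outcome function $Y_i(z)$. Throughout, the doses $Z_i$ are independent with densities $f(z\mid\mathbf x_i)$, the generalized propensity score, so there is no unmeasured confounding. We observe $\mathbf Z=(Z_1,\dots,Z_N)$ and $Y_i(Z_i)$ for all $N$ individuals. The function $f$ is known except in Proposition 3.

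Let $G$ be the graph of pairs allowed by the covariates alone. It may come from a covariate caliper or from exact matching on a site, or it may be the complete graph $K_N$. A *matching rule* is any measurable map $\mathbf Z\mapsto M(\mathbf Z)$ to sets of disjoint edges of $G$. It may use the covariates, fit models to the doses, solve a global optimization problem, discard individuals, or rematch until a balance criterion is met. For a randomized rule we fix the seed. We write $I=|M|$.

For an edge $e=\{i,j\}$ with $i<j$, let $z_e^*=Z_i\wedge Z_j$ and $z_e^{**}=Z_i\vee Z_j$, and put
$$D_{e1}=Y_i(z_e^{**})-Y_j(z_e^*),\qquad D_{e2}=Y_j(z_e^{**})-Y_i(z_e^*).$$
Let $W_e=1$ if $i$ has the higher dose and $W_e=2$ otherwise, so that $D_{eW_e}$ is observed. The SATE of Baiocchi et al. (2010) and Frazier et al. (2024) is $\lambda=\Lambda/\Delta$, where
$$\Lambda=\sum_{e\in M(\mathbf Z)}(D_{e1}+D_{e2}),\qquad \Delta=2\sum_{e\in M(\mathbf Z)}(z_e^{**}-z_e^*).$$
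Since $\Delta$ is observed, we estimate $\Lambda$ and set $\widehat\lambda=\widehat\Lambda/\Delta$ when $\Delta>0$. Our loss is
$$N^{-1}|\widehat\Lambda-\Lambda|=(\Delta/N)\,|\widehat\lambda-\lambda|.$$
It has the same order as $|\widehat\lambda-\lambda|$ when a fixed fraction of individuals is matched with dose gaps of constant order.

### 2.2 Review of Bias-Corrected Estimation for Fixed Pairs

Given the unordered doses of $e$, the event $W_e=1$ has probability
$$p_{e1}=\frac{f(z_e^{**}\mid\mathbf x_i)f(z_e^*\mid\mathbf x_j)}{f(z_e^{**}\mid\mathbf x_i)f(z_e^*\mid\mathbf x_j)+f(z_e^*\mid\mathbf x_i)f(z_e^{**}\mid\mathbf x_j)},\qquad p_{e2}=1-p_{e1}.$$
For disjoint pairs chosen without the doses, the $W_e$ are conditionally independent with these probabilities. In that case the oracle bias-corrected numerator $\sum_{e\in M}D_{eW_e}/p_{eW_e}$ of Frazier et al. (2024) is unbiased for $\Lambda$. We will use this conditional law only for pairs chosen without the doses.

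## 3 Estimation after an Arbitrary Matching Rule

### 3.1 Part One: A Rule-Corrected Neyman Estimator

We consider linear estimators
$$\widehat\Lambda=\sum_{e\in G}w_e(\mathbf Z)\,D_{eW_e}.\tag{1}$$
The weights may depend on $f$ and on the whole rule, but not on outcomes. Allowed pairs that were not formed may receive weight. The simplest case shows what such weights can achieve. All proofs are in Appendix A.

**Proposition 1.** *Suppose that the edges of $G$ are disjoint and all $p_{e1}=1/2$. Let $\mathcal Z$ denote their unordered doses. For every matching rule there is an estimator of the form (1) with*
$$\mathbb E(\widehat\Lambda-\Lambda\mid\mathcal Z)=0,\qquad \mathbb E\{(\widehat\Lambda-\Lambda)^2\mid\mathcal Z\}\le2\sum_{e\in G}(D_{e1}^2+D_{e2}^2).$$

When there is no treatment effect, this bound equals the variance of the Neyman numerator in the experiment that keeps every pair. For general graphs we need two conditions.

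**Condition 1 (Dose Assignment Discrepancy Caliper).** For some $\xi\in(0,1/2]$, every pair formed by the rule has $\min(p_{e1},p_{e2})\ge\xi$.

**Condition 2 (Bounded Paired Differences).** For all $\{i,j\}\in G$ and all doses $z,z'$, we have $|Y_i(z)-Y_j(z')|\le B$.

Without using the doses, partition the edges of $G$ into *layers* $G_1,G_2,\dots$, each consisting of disjoint pairs. Choose positive numbers $\omega_c$ with $\sum_c\omega_c=1$. Let $m_c=|M\cap G_c|$, and define
$$v(m)=\frac m\xi\log\frac{250N}{\xi m},\quad v(0)=0,\qquad S^2=\sum_c\frac{v(m_c)}{\omega_c}.$$
The scale $S$ is computed from the realized pairs. We read $0/0$ as $0$.

**Theorem 1.** *For every rule satisfying Condition 1 and every $t>0$, there is an estimator of the form (1) such that, for all potential outcomes satisfying Condition 2,*
$$\mathbb E\cosh\Big\{\frac{t(\widehat\Lambda-\Lambda)}{10BS}\Big\}\le6\exp(t^2).\tag{2}$$
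*With $t^2=\log(12/\alpha)$, we have $|\widehat\Lambda-\Lambda|\le20BSt$ with probability at least $1-\alpha$. If $G$ has maximum degree at most $k$, the layers can be chosen so that always*
$$S^2\le\frac{(k+1)N}{2\xi}\log\frac{500(k+1)}{\xi}.\tag{3}$$

**Remark 1.** Theorem 1 also adapts to the realized quality of a match on $K_N$. Sort the pairs by covariate distance and put each in the first layer where it fits. The layer of $e$ is at most $r(e)$, the sum of the ranks that its two members have in each other's lists of neighbors. Fix $\eta>0$ and take $\omega_c\propto c^{-1-\eta/2}$. Since $m\log(N/m)\le m\log(c^{3+\eta})+Nc^{-3-\eta}$, we get
$$S^2\le C_{\xi,\eta}\Big\{N+\sum_{e\in M}r(e)^{1+\eta}\Big\}.$$
The error bound is therefore of root-$N$ order whenever the realized ranks have a bounded moment of order $1+\eta$.

### 3.2 Part Two: Sharp Limits on Estimation

For a class $\mathcal Y$ of potential outcomes, define
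$$\mathcal R(G,\mathcal Y)=\sup_{M}\ \inf_{\widehat\Lambda}\ \sup_{Y\in\mathcal Y}\ N^{-1}\,\mathbb E|\widehat\Lambda-\Lambda|.$$
The first supremum is over matching rules on $G$. The infimum is over all estimators, linear or not, which may be tailored to the rule.

**Condition 3 (Bounded Generalized Propensity Scores).** Doses lie in $[0,1]$, and $1/\Gamma\le f(z\mid\mathbf x_i)\le\Gamma$ there for some $\Gamma\ge1$.

Under Condition 3, every rule satisfies Condition 1 with $\xi=1/(1+\Gamma^4)$.

**Theorem 2.** *Assume Condition 3. Let $k\ge1$ be an integer, let $G$ be any graph whose degrees all lie in $[k/\Gamma,k]$, and let $\mathcal Y$ be the class in Condition 2. There are positive constants $c,C$, depending only on $\Gamma$, such that*
$$cB\min\Big\{1,\sqrt{\frac{k\log(2k)}N}\Big\}\le\mathcal R(G,\mathcal Y)\le CB\min\Big\{1,\sqrt{\frac{k\log(2k)}N}\Big\}.$$
*In particular, for fixed $B$ and $\Gamma$, every sequence of rules admits an estimator of $\Lambda/N$ that is uniformly consistent over $\mathcal Y$ if and only if $k=o(N/\log N)$.*

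The two factors have different sources. With $k$ candidates, a rule can choose a partner's dose to a precision of about $1/k$, so that only a fraction $1/k$ of the observations bears on the target. The logarithm arises because the rule can also steer toward doses that happen not to have been received. The theorem includes $f\equiv1$, where every pair passes every dose assignment discrepancy caliper.

Structure in the dose can replace a limit on partners.

**Theorem 3.** *Let $G=K_N$.*

*(a) Suppose that the dose has $L\ge2$ levels, each with probability at least $1/(\Gamma L)$ for every individual. Let $\mathcal Y$ require only $|Y_i|\le B$. Then*
$$\mathcal R(K_N,\mathcal Y)\le C_\Gamma B\min\Big\{1,\sqrt{L\log L/N}\Big\}.$$
*This order is attained for equiprobable levels when $L$ is a multiple of $9$ and $N>L/9$ is even.*

*(b) Assume Condition 3 and let $0<s\le1$. Let $\mathcal Y$ require $|Y_i|\le B$ and $|Y_i(z)-Y_i(z')|\le B|z-z'|^s$. Then, for all sufficiently large $N$,*
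$$c_{\Gamma,s}\,BN^{-s/(2s+1)}\le\mathcal R(K_N,\mathcal Y)\le C_{\Gamma,s}\,B(\log N/N)^{s/(2s+1)}.$$

Thus even Lipschitz dose-response curves do not restore the root-$N$ rate for all rules. Our two requirements on the rule are also necessary.

**Proposition 2.** *Let $G$ be a perfect matching and let $f\equiv1$ on $[0,1]$.*

*(a) For any single function $\widehat\Lambda$ of the doses, observed outcomes, and realized pairs, some matching rule and some outcomes satisfying Condition 2 give $\mathbb E|\widehat\Lambda-\Lambda|\ge BN/8$.*

*(b) There is a known rule that uses observed outcomes for which every estimator has $\mathbb E|\widehat\Lambda-\Lambda|\ge BN/8$ at some outcomes satisfying Condition 2.*

## 4 Estimated Generalized Propensity Scores and Computation

The estimator in Theorem 1 uses $f$ only through the probabilities $p_{e1}$ of allowed pairs. Estimating them in a correct parametric model does not change the rate in probability.

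**Proposition 3.** *Let $f=f_{\beta_0}$ belong to a family of positive densities indexed by $\beta\in\mathbb R^d$. Suppose that $|p_{e1}(\beta)-p_{e1}(\beta_0)|\le A\|\beta-\beta_0\|$ for all $e\in G$ and all doses. Let $\widehat\beta(\mathbf Z)$ be a root-$N$ consistent estimator, rounded to the grid $N^{-1/2}\mathbb Z^d$. Suppose that every pair formed satisfies $\min_l p_{el}(\widehat\beta)\ge\xi$, and that Condition 2 holds. For fixed $d,A,\xi$, there is an estimator not using $\beta_0$ with $\widehat\Lambda-\Lambda=O_P(BS)$.*

The weights in Theorem 1 solve a convex problem of exponential size. For a mean squared error guarantee, simulation suffices. The method is online gradient descent (Zinkevich, 2003), which Brown-Cohen (2021) applied to a related problem.

**Proposition 4.** *Under Conditions 1 and 2, a randomized estimator of the form (1) satisfies*
$$\mathbb E\big\{(\widehat\Lambda-\Lambda)^2/(BS)^2\big\}\le10^4.$$
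*It requires $O(N^5)$ runs of the matching rule, and $O(N^5)$ linear systems and semidefinite projections with matrices of order at most $N$.*

## 5 Conclusion and Discussion

Under the stated conditions, a known outcome-blind design loses only a constant factor in accuracy when the number of allowed partners, or the number of dose levels, is bounded. With continuous doses and unrestricted partners, it can make the SATE impossible to estimate. A covariate caliper therefore has a role beyond reducing confounding: it limits how finely the design can select the counterfactual doses. Proposition 2 adds that a general correction needs the matching code as well as the matched dataset.

These are results about rates. The constants in Theorem 1 are large, the computation in Proposition 4 is heavy, and we have not evaluated the estimator numerically. The lower bounds use specially constructed rules, and a particular rule, such as that of Frazier et al. (2024), may be easier. Efficient estimators for specific rules remain to be developed.

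## Appendix A: Proofs

### A.1 A Lemma on Assignment-Dependent Targets

**Lemma 1.** *Let $W_1,\dots,W_n$ be independent with values in $\{1,\dots,L\}$, where $\mathbb P(W_i=l)\ge\xi>0$ for all $i,l$. For each possible value $w$ of $W$, let $\theta(w)\ge0$. Let $a(w)$ be an $n\times L$ matrix with at most $m(w)\in\{0,\dots,n\}$ nonzero rows, each of $\ell_1$ norm at most one. Put $v_n(m)=(m/\xi)\log\{500n/(\xi m)\}$ and $v_n(0)=0$.*

*There are vectors $b(w)\in\mathbb R^n$, equal to zero when $m(w)=0$, such that*
$$r(w,y)=\langle a(w),y\rangle-\sum_i b_i(w)\,y_{iw_i}$$
*satisfies, for every $y\in[-1,1]^{n\times L}$,*
$$\Psi(b,y):=\mathbb E\Big[\cosh\{\theta(W)r(W,y)\}\exp\{-100\,\theta(W)^2v_n(m(W))\}\Big]<6.$$

*Proof.* **Step 1: duality.** Since $\Psi$ is convex in $y$, it suffices to consider $y\in\Omega=\{-1,1\}^{n\times L}$. The function $\int\Psi(b,y)\,d\mu(y)$ is convex and continuous in $b$, and linear in $\mu$ on the compact simplex of distributions on $\Omega$. By the minimax theorem (Sion, 1958), the infimum over $b$ and the maximum over $\mu$ may be exchanged. As $2\exp(1)<6$, it suffices to prove that, for each $\mu$,
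$$\inf_b\int\Psi(b,y)\,d\mu(y)\le2\exp(1).\tag{4}$$
Because $\Psi$ is even in $y$, we may take $\mu$ symmetric. Because $\Psi\ge0$, we may mix $\mu$ with an arbitrarily small uniform component and so assume full support. Then $\int\cosh(\theta r)\,d\mu=\int\exp(\theta r)\,d\mu$, and we may choose $b(w)$ separately for each $w$.

Fix $w$ with $m=m(w)\ge1$ and $\theta=\theta(w)>0$. By full support, $\int\exp(\theta r)\,d\mu$ tends to infinity with $\|b(w)\|$, so it has a minimizer. At the minimizer, define a distribution $\nu$ by $d\nu\propto\exp(\theta r)\,d\mu$. Let $g=\int y\,d\nu$ and $\kappa=\mathrm{KL}(\nu\,\|\,\mu)$. The first-order conditions and the definition of $\kappa$ give
$$g_{iw_i}=0\ \text{ for all }i,\qquad\log\int\exp(\theta r)\,d\mu=\theta\langle a(w),g\rangle-\kappa.\tag{5}$$

**Step 2: few rows of $g$ are large.** For integers $J\ge1$ and $1\le h\le n$, put $\gamma_{Jh}=\{2\log(2n/h)/J\}^{1/2}$. For an $n\times L$ matrix $x$, define
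$$F_{Jh}(x,w)=\sum_i\Big[\frac\xi2\,\mathbf 1\{\max_l|x_{il}|\ge\gamma_{Jh}\}-\mathbf 1\{|x_{iw_i}|\ge\gamma_{Jh}\}\Big].$$
For fixed $x$ we have $\mathbb E\exp F_{Jh}(x,W)\le1$. Indeed, by independence the expectation factors over rows. A row that reaches the threshold contributes at most $\exp(\xi/2)[1-\xi\{1-\exp(-1)\}]\le1$, and any other row contributes $1$.

Let $\bar y$ be the average of $J$ elements of $\Omega$, and define, for every $w$,
$$\exp\Xi(w)=\max\Big\{1,\ \sum_{J,h}2^{-J-h}\int\exp F_{Jh}(\bar y,w)\,d\mu^{\otimes J}\Big\}.$$
Then $\Xi\ge0$ and $\mathbb E\exp\Xi(W)\le2$. The inequality $\int F\,dQ\le\mathrm{KL}(Q\,\|\,P)+\log\int\exp(F)\,dP$ yields
$$\int F_{Jh}(\bar y,w)\,d\nu^{\otimes J}\le J\kappa+\Xi(w)+(J+h)\log2.\tag{6}$$

Under $\nu^{\otimes J}$, Hoeffding's inequality shows that an entry of $\bar y$ deviates from its mean by at least $\gamma_{Jh}$ in a given direction with probability at most $h/(2n)\le1/2$. By (5), the second indicators in $F_{Jh}$ therefore have total expectation at most $h$. Write $u_i=\max_l|g_{il}|$. If $u_i\ge2\gamma_{Jh}$, the first indicator for row $i$ has expectation at least $1/2$. With $\rho=\kappa+\Xi(w)+1$, inequality (6) gives
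$$\frac\xi4\,\#\{i:u_i\ge2\gamma_{Jh}\}<J\rho+2h.\tag{7}$$

**Step 3: summation.** For real $s\in(0,n]$, let $u(s)$ be the $\lceil s\rceil$-th largest of the $u_i$. We claim that
$$u(s)\le10\Big\{\frac{\rho}{\xi s}\log\frac{64n}{\xi s}\Big\}^{1/2}.\tag{8}$$
If $\xi s<16\rho$, the right side exceeds $1\ge u(s)$. Otherwise take
$$J=\Big\lfloor\frac{\xi s}{8\rho}\Big\rfloor\ge\frac{\xi s}{12\rho},\qquad h=\Big\lfloor\frac{\xi s}{16}\Big\rfloor\ge\frac{\xi s}{32}.$$
By (7), fewer than $s$ rows have $u_i\ge2\gamma_{Jh}$. Hence $u(s)<2\gamma_{Jh}$, which gives (8) since $2\sqrt{24}<10$.

Under the density $1/(2\sqrt{sm})$ on $(0,m)$, the mean of $\log(m/s)$ is $2$. Jensen's inequality and $64\exp(2)<500$ now give
$$\langle a(w),g\rangle\le\int_0^mu(s)\,ds\le20\Big[\frac{\rho m}\xi\Big\{\log\frac{64n}{\xi m}+2\Big\}\Big]^{1/2}\le20\sqrt{\rho\,v_n(m)}.$$
Since $20\theta\sqrt{\rho v_n(m)}\le100\theta^2v_n(m)+\rho$, equation (5) implies
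$$\log\int\exp(\theta r)\,d\mu\le100\theta^2v_n(m)+1+\Xi(w).$$
This also holds, with $b(w)=0$, when $m(w)=0$ or $\theta(w)=0$. Moving the first term to the left, exponentiating, and averaging over $W$ proves (4). ∎

The strict inequality lets us take the first suitable array $b$ in a fixed enumeration of rational arrays. This choice is measurable in the inputs, so the lemma may be applied conditionally.

### A.2 Proof of Theorem 1

Fix a layer $c$. Let $G_c'$ consist of its pairs with $\min(p_{e1},p_{e2})\ge\xi$. Membership in $G_c'$ depends only on unordered doses, and $M\cap G_c\subseteq G_c'$ by Condition 1.

Let $\mathcal Z_c$ record the unordered doses of the pairs in $G_c$, the $W_e$ for $e\in G_c\setminus G_c'$, and the doses of individuals not covered by $G_c$. The layer was chosen without the doses. Hence, given $\mathcal Z_c$, the variables $W_e$ for $e\in G_c'$ are independent with probabilities $p_{el}\ge\xi$. They determine $\mathbf Z$, and therefore $M$ and $S$, while the $D_{el}$ for $e\in G_c'$ are fixed.

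Apply Lemma 1 conditionally, with $L=2$, $n=|G_c'|\le N/2$, $m=m_c$, and
$$y_{el}=D_{el}/B,\qquad a_{el}=\mathbf 1\{e\in M,\ l\ne W_e\},\qquad\theta_c=\frac{t}{10S\omega_c}.$$
Set $\theta_c=0$ if $S=0$. Write $r_c$ for the resulting residual, with $r_c=0$ if $G_c'$ is empty. Since $v_n\le v$,
$$\mathbb E\big[\cosh(\theta_cr_c)\exp\{-100\theta_c^2v(m_c)\}\mid\mathcal Z_c\big]\le6.\tag{9}$$

Give $e\in G_c'$ the weight $w_e=\mathbf 1\{e\in M\}+b_e$, and give the other edges of the layer weight zero. Then $\Lambda-\widehat\Lambda=B\sum_cr_c$. When $S=0$, all the $r_c$ vanish. When $S>0$,
$$\sum_c\omega_c\theta_cr_c=\frac{t(\Lambda-\widehat\Lambda)}{10BS},\qquad\sum_c100\,\omega_c\theta_c^2v(m_c)=t^2.$$
The function $(x,u)\mapsto\cosh(x)\exp(-u)$ is jointly convex. Taking expectations in (9) and averaging with weights $\omega_c$ therefore proves (2). Markov's inequality gives
$$\mathbb P(|\widehat\Lambda-\Lambda|>20BSt)\le6\exp(t^2)/\cosh(2t^2)\le12\exp(-t^2).$$

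By Vizing's theorem (Vizing, 1964), the edges of a simple graph of maximum degree at most $k$ can be partitioned into $k+1$ matchings. Take these as layers, with $\omega_c=1/(k+1)$. The function $v$ is concave and increasing on $[0,N/2]$, and $\sum_cm_c\le N/2$. Thus $S^2\le(k+1)^2\,v\big(N/\{2(k+1)\}\big)$, which is (3). ∎

### A.3 Proof of Theorem 2

**Upper bound.** Take $t=1$ in (2). Jensen's inequality gives
$$\mathbb E\{|\widehat\Lambda-\Lambda|/(10BS)\}\le1+\log12.$$
Now use (3) with $\xi=1/(1+\Gamma^4)$. The estimator $0$ has loss at most $B$, which supplies the other term of the minimum.

**Lower bound: the rule.** Let $H=\lceil3\Gamma k\rceil$, so that $3k\le H\le4\Gamma k$. Cut $[2/3,1]$ into $H$ equal bins, and let $\ell(z)$ be the bin of $z$, regarded as an integer modulo $H$. Put $h=\lfloor\frac12H\log H\rfloor\ge1$. Split the individuals into $Q=\lceil N/h\rceil$ fixed groups of size at most $h$, and let $q(i)$ be the group of $i$.

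Independently of the doses and of each other, make each individual a *receiver* or a *donor* with equal probability, and give it a uniform shift $\sigma_i$ modulo $H$. These choices will be fixed below.

A receiver with $Z_i\ge2/3$ *exposes* the label $\ell(Z_i)+\sigma_i$ in its group. A group $q$ is *open* if some label is not exposed in it. Let $\ell_q$ be the smallest such label, with $\ell_q=0$ if the group is not open.

Call a receiver with $Z_i\le1/3$ a *seeker*. An edge of $G$ between a seeker $i$ and a donor $j$ is a *link* if
$$Z_j\ge2/3\quad\text{and}\quad\ell(Z_j)+\sigma_i=\ell_{q(i)}.$$
The rule forms those links whose seeker is in an open group and which share no individual with another link.

**The rule forms many pairs.** Given the roles and doses, the labels exposed in a group are at most $h$ independent uniform draws. The number $U$ of unexposed labels has mean at least $H(1-1/H)^h\ge H\exp(-2h/H)\ge1$. The events that two given labels are unexposed are negatively correlated, so $\mathrm{Var}(U)\le\mathbb EU$. The group is therefore open with conditional probability at least $(\mathbb EU)^2/\mathbb EU^2\ge1/2$.

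Next condition on the roles, the receivers' doses, and the shifts of all non-seekers. This determines the open groups and the $\ell_q$. The seekers' shifts and the donors' doses remain independent with their original laws. An edge between a seeker $i$ and a donor $j$ is a link with probability
$$\mathbb P(Z_j\ge2/3)/H\ge1/(3\Gamma H).$$
Given also $\sigma_i$ and $Z_j$, each other edge at $i$ is a link with probability at most $\Gamma/(3H)$. Each other edge at $j$ is a link with probability at most $1/H$. The probability of any competing link is thus at most $k(\Gamma/3+1)/H\le1/2$.

There are at least $Nk/\Gamma$ ordered adjacent pairs, and each consists of a seeker followed by a donor with probability at least $1/(12\Gamma)$. Consequently,
$$\mathbb EI\ge\frac{Nk}\Gamma\cdot\frac1{12\Gamma}\cdot\frac12\cdot\frac1{6\Gamma H}\ge\frac N{576\,\Gamma^4}.\tag{10}$$
Fix roles and shifts for which (10) holds when averaging over the doses alone. This gives a deterministic matching rule.

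**The target is unobserved.** Draw independent uniform signs $\zeta_{ql}$. Set $Y_j\equiv0$ for donors, and for receivers set
$$Y_i(z)=\tfrac B2\,\zeta_{q(i),\,\ell(z)+\sigma_i}\ \text{ if }z\ge2/3,\qquad Y_i(z)=0\ \text{ otherwise}.$$
Condition 2 holds for every choice of signs. If $I_q$ is the number of matched seekers in group $q$, then
$$\Lambda=\frac B2\sum_{q\text{ open}}I_q\,\zeta_{q\ell_q}.$$
The observed outcomes involve only exposed labels. Given all the data, the signs in this sum are still independent and uniform.

A sum $X$ of independent signs with fixed coefficients is symmetric and has $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Hölder's inequality, $\mathbb E|X-x|\ge\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$ for every real $x$. Hence every estimator satisfies, on average over the signs,
$$\mathbb E|\widehat\Lambda-\Lambda|\ge\frac B{2\sqrt3}\,\mathbb E\Big(\sum_qI_q^2\Big)^{1/2}\ge\frac{B\,\mathbb EI}{2\sqrt{3Q}}.$$
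The lower bound follows from (10), together with $1/Q\ge\frac12\min(1,h/N)$ and $h\ge\frac14H\log H\ge\frac34k\log(2k)$.

Finally, $|\Lambda|/N\le B$, so after truncating an estimator, uniform consistency is equivalent to vanishing maximal risk. For $k\le\Gamma N$, the condition $k\log(2k)=o(N)$ is equivalent to $k=o(N/\log N)$. ∎

### A.4 Proof of Theorem 3

Let $j(i)$ be the partner of $i$, with $j(i)=i$ if $i$ is unmatched, and let $s_i=\mathrm{sign}(Z_i-Z_{j(i)})$. Then
$$\Lambda=\sum_is_iY_i(Z_i)-\sum_is_iY_i(Z_{j(i)}),$$
and the first sum is observed.

**(a)** Apply Lemma 1 with $n=m=N$, $\xi=1/(\Gamma L)$, and
$$W_i=Z_i,\qquad y_{il}=Y_i(l)/B,\qquad a_{il}=s_i\mathbf 1\{l=Z_{j(i)}\},\qquad\theta=\{100\,v_N(N)\}^{-1/2}.$$
By Jensen's inequality, the second sum is estimated with mean absolute error at most $35B\{\Gamma LN\log(500\Gamma L)\}^{1/2}$. The estimator $0$ of $\Lambda$ has loss at most $2B$.

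For the lower bound, write $L=9k$. Use Section A.3 with $\Gamma=1$ on a $k$-regular subgraph of $K_N$, which exists because $N>k$ is even. The rule and the outcomes constructed there depend on a dose only through which of $9k$ equal intervals contains it. They therefore give the same lower bound for $L$ equiprobable levels.

**(b) Upper bound.** Cut $[0,1]$ into $L$ equal bins. Let $W_i$ be the bin of $Z_i$, and let $U_i$ be the conditional distribution function of the dose within that bin, evaluated at $Z_i$. The $U_i$ are uniform and independent of the $W_i$. Given the $U_i$, we have $Z_i=z_i(W_i)$, where $z_i(l)$ is the $U_i$-quantile within bin $l$.

Apply the argument of (a) conditionally, with $y_{il}=Y_i(z_i(l))/B$ and $a_{il}=s_i\mathbf 1\{l=W_{j(i)}\}$. Replacing $Z_{j(i)}$ by $z_i(W_{j(i)})$ changes each outcome by at most $BL^{-s}$. The risk is therefore at most $BL^{-s}+C_\Gamma B(L\log L/N)^{1/2}$. Take $L=\lceil(N/\log N)^{1/(2s+1)}\rceil$.

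**(b) Lower bound.** Cut $[2/3,1]$ into $L=\lceil N^{1/(2s+1)}\rceil$ equal bins. Assign $\lfloor N/2\rfloor$ receivers as evenly as possible to the bins, and call the other individuals donors. For each bin, pair as many as possible of its receivers having dose at most $1/3$ with donors whose dose lies in the middle half of the bin. Both counts are sums of independent indicators with means at least $c_1N/L\to\infty$. Chebyshev's inequality gives $\mathbb EI\ge c_2N$ for large $N$, where $c_1,c_2>0$ depend only on $\Gamma$.

Let $\psi_i$ be the tent function of height $2\delta BL^{-s}$ on the bin of receiver $i$, where $0<\delta\le1/12$. Give donors outcome zero, and give receivers $Y_i=\varepsilon_i\pm\psi_i$, with one common choice of sign. The constants $\varepsilon_i$ are drawn independently from the density $(2/B)\cos^2(\pi u/B)$ on $[-B/2,B/2]$. These outcomes belong to $\mathcal Y$. Also $\Lambda=\pm T(\mathbf Z)$ for a function $T\ge\delta BL^{-s}I$.

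The square root of this density has a derivative of squared $L^2$ norm $\pi^2/B^2$. A shift by $x$ therefore produces squared Hellinger distance at most $\pi^2x^2/B^2$. The two laws $P_\pm$ of the data have squared Hellinger distance at most
$$N\cdot\frac\Gamma{3L}\cdot\pi^2(4\delta L^{-s})^2\le64\,\Gamma\delta^2.$$
Choose $\delta$ so that their total variation distance is at most $c_2$. The sum of the two mean absolute errors of any estimator is then at least
$$\int2T\,d\min(P_+,P_-)\ge2\delta BL^{-s}(\mathbb EI-c_2N/2)\ge c_2\delta BL^{-s}N.\qquad∎$$

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** Condition on $\mathcal Z$ and on the doses of individuals outside the edges. Number the edges $1,\dots,n$, and put $a_i(W)=\mathbf 1\{\text{edge }i\in M\}$. Let $\mathbf u_1,\mathbf u_2$ be the standard basis of $\mathbb R^2$. We replace the $W_i$ one at a time, in the spirit of the proof of the contraction principle (Ledoux and Talagrand, 1991).

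Suppose that $\eta_1,\dots,\eta_{i-1}$ are uniform on $\{\pm2\mathbf u_1,\pm2\mathbf u_2\}$, and that $\eta_1,\dots,\eta_{i-1},W_i,\dots,W_n$ are independent. Put
$$R=(\eta_1,\dots,\eta_{i-1},W_{i+1},\dots,W_n),\qquad\alpha_l=\mathbb E(a_i\mid R,W_i=l).$$
Given $W$ and the earlier $\eta$'s, with $W_i=l$, toss a fair coin. On heads, let $\eta_i=\pm2\mathbf u_{3-l}$ with a sign of mean $-a_i(W)$. On tails, let $\eta_i=\pm2\mathbf u_l$ with a sign of mean $\alpha_{3-l}$.

Given $R$, the value $\pm2\mathbf u_l$ has probability $(1\mp\alpha_{3-l})/8+(1\pm\alpha_{3-l})/8=1/4$. So $\eta_i$ is uniform and independent of $R$, and the induction continues. At the end the $\eta_i$ are independent and uniform, and for some functions $b_i$,
$$\mathbb E(\eta_i\mid W)=-a_i(W)\,\mathbf u_{3-W_i}+b_i(W)\,\mathbf u_{W_i}.$$
With weights $a_i+b_i$, we get
$$\widehat\Lambda-\Lambda=\mathbb E\Big\{\sum_i\big\langle\eta_i,(D_{i1},D_{i2})\big\rangle\ \Big|\ W\Big\}.$$
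The inner sum has mean zero and variance $2\sum_i(D_{i1}^2+D_{i2}^2)$. Jensen's inequality completes the proof. ∎

**Proposition 2.** Take an array $y$ of signs. For $e=\{i,j\}$ with $i<j$, set $Y_j\equiv0$. Let $Y_i(z)$ equal $By_{e1}$ for $z>1/2$ and $-By_{e2}$ otherwise. Call $e$ *split* if its doses lie on opposite sides of $1/2$. For split pairs, $D_{el}=By_{el}$.

For (a), let $M_y$ retain the split pairs with $y_{e,3-W_e}=1$. For each fixed $y$, this is a function of the doses alone. Draw $y$ uniformly, and compare the scenario with rule $M_y$ to the scenario with rule $M_{-y}$. In both, given the doses and observed outcomes, split pairs are retained independently with probability $1/2$.

For (b), retain the split pairs with $y_{eW_e}=1$. Draw the $y_{e1}$ as independent uniform signs, and compare the scenario $y_{e2}=y_{e1}$ for all $e$ to the scenario $y_{e2}=-y_{e1}$ for all $e$.

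In each part, the two scenarios give the same law to everything observed. The unobserved part of $\Lambda$ is $BI$ in one and $-BI$ in the other. The average of the two mean absolute errors is at least $B\,\mathbb EI=BN/8$. ∎

### A.6 Proofs of Propositions 3 and 4

**Proposition 3.** We use Le Cam's discretization device. For a grid point $\beta$, let $M_\beta(\mathbf z)$ consist of the pairs of $M(\mathbf z)$ that pass the caliper computed from $f_\beta$. Let $\Lambda_\beta$, $S_\beta$, and $\widehat\Lambda_\beta$ be the target, scale, and estimator of Theorem 1 for $(M_\beta,f_\beta)$ with $t=1$. We use $\widehat\Lambda_{\widehat\beta}$. On the event $\widehat\beta=\beta$, we have $\Lambda_\beta=\Lambda$ and $S_\beta=S$.

Fix $\beta$, and use the notation of Section A.2 for $(M_\beta,f_\beta)$. Given $\mathcal Z_c$, the likelihood ratio of the true law of the $W_e$ to their law under $\beta$ has second moment, under $\beta$, equal to
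$$\prod_{e\in G_c'}\Big[1+\frac{\{p_{e1}(\beta)-p_{e1}(\beta_0)\}^2}{p_{e1}(\beta)p_{e2}(\beta)}\Big]\le\exp(\chi),\qquad\chi=\frac{NA^2\|\beta-\beta_0\|^2}\xi.$$
Put $X_c=\theta_c|r_c|-100\theta_c^2v(m_c)$. By (9) and the Cauchy–Schwarz inequality, $\mathbb E_{\beta_0}\exp(X_c/2)\le\sqrt{12}\exp(\chi/2)$. Averaging over layers by convexity gives
$$\mathbb E_{\beta_0}\exp\Big\{\frac{|\widehat\Lambda_\beta-\Lambda_\beta|}{20BS_\beta}\Big\}\le\sqrt{12}\,\exp\{(\chi+1)/2\}.$$
For fixed $r$, at most $(2r+1)^d$ grid points lie within $r/\sqrt N$ of $\beta_0$, and each has $\chi\le A^2r^2/\xi$. By Markov's inequality and a union bound, their normalized errors are simultaneously bounded in probability. Root-$N$ consistency lets us choose $r$ so that $\widehat\beta$ is eventually one of these points with probability arbitrarily close to one. ∎

**Proposition 4.** Work in one layer, given $\mathcal Z_c$, with $n=|G_c'|\ge1$. For each assignment $w$, let $\mathcal A(w)\subset\mathbb R^{2n}$ be the affine set of coefficient vectors of $y\mapsto r(w,y)/\sqrt{v(m(w))}$ as $b(w)$ varies. Set $\mathcal A(w)=\{0\}$ if $m(w)=0$. One run of the rule determines $\mathcal A(w)$.

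Apply Lemma 1 with $\theta=\{100\,v(m)\}^{-1/2}$ when $m\ge1$, and use $\cosh x\ge1+x^2/2$. This gives vectors $x^*(w)\in\mathcal A(w)$ with $\mathbb E\langle x^*(W),y\rangle^2\le3100$ for all $y\in[-1,1]^{2n}$.

Let $\mathcal K$ be the set of positive semidefinite matrices of order $2n$ with diagonal entries at most one. Nesterov's theorem (Nesterov, 1998) states that, for positive semidefinite $\Sigma$,
$$\max_{K\in\mathcal K}\mathrm{tr}(\Sigma K)\le\frac\pi2\max_{y\in\{-1,1\}^{2n}}y^\top\Sigma y.$$
Let $x(w,K)$ minimize $x^\top Kx+\|x\|^2$ over $\mathcal A(w)$; finding it is a linear system. Compare it with $x^*(w)$, and apply Nesterov's theorem to both $K$ and the identity matrix. For every $K\in\mathcal K$ this gives
$$\mathbb E\{x(W,K)^\top K\,x(W,K)\}\le3100\pi.\tag{11}$$
Comparing with $b=0$ gives $\|x(w,K)\|^2\le(m^2+m)/v(m)\le n$.

Simulate $T=n^4$ independent copies $W^{(\tau)}$ of $W$. Start from $K_1=0$ and put $x_\tau=x(W^{(\tau)},K_\tau)$. Let $K_{\tau+1}$ be the Frobenius projection of $K_\tau+n^{-2}x_\tau x_\tau^\top$ onto $\mathcal K$. For $y\in[-1,1]^{2n}$, projection does not increase the distance to $yy^\top\in\mathcal K$. Expanding the squared distances and telescoping gives
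$$\frac1T\sum_\tau\big\{\langle x_\tau,y\rangle^2-x_\tau^\top K_\tau x_\tau\big\}\le\frac{n^2(2n)^2}{2T}+\frac12<3.$$

At the observed $W$, use the weights corresponding to $\bar x=T^{-1}\sum_\tau x(W,K_\tau)\in\mathcal A(W)$. The matrix $K_\tau$ is independent of both $W$ and $W^{(\tau)}$. Jensen's inequality and (11) therefore give
$$\mathbb E\{r_c^2/v(m_c)\}=\mathbb E\langle\bar x,y\rangle^2\le3100\pi+3<10^4.$$
By the Cauchy–Schwarz inequality, $(\sum_cr_c)^2\le S^2\sum_c\omega_cr_c^2/v(m_c)$, which proves the bound. Only the layers containing a realized pair require simulation, and there are at most $N/2$ of them. ∎

## References

Baiocchi, M., Small, D. S., Lorch, S., and Rosenbaum, P. R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. *Journal of the American Statistical Association*, 105:1285–1296.

Brown-Cohen, J. (2021). Faster algorithms and constant lower bounds for the worst-case expected error. arXiv:2112.13832.

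Chen, J. Y., Valiant, G., and Valiant, P. (2020). Worst-case analysis for randomly collected data. *Advances in Neural Information Processing Systems*, 33.

Frazier, A., Heng, S., and Zhou, W. (2024). Bias mitigation in matched observational studies with continuous treatments: Calipered non-bipartite matching and bias-corrected estimation and inference. arXiv:2409.11701.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika*, 110:631–644.

Heng, S., Shen, Y., and Guo, Z. (2026). Propensity score propagation: A general framework for design-based inference with unknown propensity scores. arXiv:2601.13150.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24:234–248.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

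Langford, J., Seeger, M., and Megiddo, N. (2001). An improved predictive accuracy bound for averaging classifiers. *Proceedings of the 18th International Conference on Machine Learning*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, X. (2024). Sensitivity analysis for observational studies with flexible matched designs. arXiv:2411.10623.

Lu, B., Zanutto, E., Hornik, R., and Rosenbaum, P. R. (2001). Matching with doses in an observational study of a media campaign against drug abuse. *Journal of the American Statistical Association*, 96:1245–1253.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160.

Pashley, N. E., Basse, G. W., and Miratrix, L. W. (2021). Conditional as-if analyses in randomized experiments. *Journal of Causal Inference*, 9:264–284.

Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. *Journal of the Royal Statistical Society, Series B*, 86. arXiv:2207.05019.

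Pimentel, S. D. and Yu, R. (2024). Re-evaluating the impact of hormone replacement therapy on heart disease using match-adaptive randomization inference. arXiv:2403.01330.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Annals of Applied Statistics*, 2:808–840.

Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176.

Vizing, V. G. (1964). On an estimate of the chromatic class of a $p$-graph. *Diskretnyi Analiz*, 3:25–30.

Zhu, J., Zhang, J., Guo, Z., and Heng, S. (2023). Randomization-based inference for average treatment effects in inexactly matched observational studies. arXiv:2308.02005.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*.
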